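# Smallest Entries of Equi-correlated Sample Correlation Matrices in Exponential Dimension: Symmetry Breaking and Hubs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the smallest entries of the sample correlation matrix of $n$ observations from a $p$-variate normal population with a fixed common correlation $\rho\in(0,1)$, assuming $(\log p)/n\to\beta\in(0,\infty)$. For every such $(\rho,\beta)$ we find the limit of these entries, their fluctuations and the pattern of their positions. There are three phases. If $\rho\le 1/2$, the two variables producing the smallest entry have asymptotically equal sample variances. If $\rho>1/2$, this symmetry breaks exactly when the limit of the smallest entry falls below $-2(1-\rho)$. If $\rho$ exceeds a second constant $\rho_*\approx0.586$, there is in addition a bounded interval of $\beta$ on which the smallest entries gather in common rows. They then form stars whose sizes follow the Poisson–Dirichlet sampling formula, and every index in $(0,1)$ occurs for some $(\rho,\beta)$. On both sides of the interval they involve disjoint pairs of variables. The proofs combine conditioning on the common factor, the exact solution of a non-convex variational problem and Poisson approximation. As an application we find the sharp threshold, and the critical window, for all sample correlations to be positive.

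**Keywords:** minimum sample correlation, equi-correlation, phase transition, Poisson–Dirichlet distribution, Chen–Stein method.

**MSC:** Primary 62H10, 60G70; Secondary 60F05, 60F10.

## 1 Introduction

Variables that are positively correlated in a population can be negatively correlated in a sample, provided there are enough of them. This paper asks how negative the sample correlations become, and which variables are responsible. Do the smallest entries come from unrelated pairs, or from a few variables that each disagree with many others?

Let $(x_{ki})_{n\times p}$ have i.i.d. rows with distribution $N_p(\mu,\mathbf R)$, where $\mathbf R$ has unit diagonal and all other entries equal to $\rho$. We may write

$$x_{ki}=\mu_i+\sqrt\rho\,\xi_k+\sqrt{1-\rho}\,\xi_{ki} \tag{1.1}$$

with independent standard normal $\xi_k,\xi_{ki}$, and we call $(\xi_k)_{k\ge1}$ the factor. Let $\hat\sigma_{ij}$ be the sample covariance of columns $i$ and $j$, with divisor $n-1$, and let $\hat\rho_{ij}=\hat\sigma_{ij}/\sqrt{\hat\sigma_{ii}\hat\sigma_{jj}}$. Arrange the entries $\hat\rho_{ij}$, $i<j$, as

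$$L_{n1}<L_{n2}<\cdots,$$

and let $\mathcal F_{nk}$ be the graph whose $k$ edges are the pairs $\{i,j\}$ producing $L_{n1},\dots,L_{nk}$.

For independent variables, the extreme entries were first studied by Jiang [8]. Cai and Jiang [3] and Cai, Fan and Jiang [2] reach exponential dimension. In particular, for $\rho=0$ and $(\log p)/n\to\beta$, the smallest entry tends to $-\sqrt{1-e^{-4\beta}}$ with Gumbel fluctuations. Heiny, Mikosch and Yslas [7] prove Poisson convergence of the extreme entries for i.i.d. data.

The equi-correlated model is treated by Fan and Jiang [5], whose paper is our starting point. For fixed $\rho>0$ and $\log p=o(n^{1/3})$, they prove that the largest entry is asymptotically normal. Their argument conditions on the factor, after which the extreme pairs behave as if independent. Under $\log p=o(n^{1/5})$, Jiang and Pham [9] treat Toeplitz populations, and Heiny, Jiang, Pham and Qi [6] extend [5] to sub-Gaussian data and remove its restriction $\rho<1/2$ for sample covariances. In all these ranges every entry is close to its population value.

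In the model (1.1), negative entries first appear when $\log p$ is of order $n$. We solve the problem throughout this range, for fixed $\rho$, including the boundaries between phases. Two effects arise that are absent for $\rho=0$. The minimizing pair can consist of two variables of different types. Also, the conditional Poisson approximation can fail, even for the first-order limit, because a few variables become hubs of $\mathcal F_{nk}$. The hubs disappear again when $p$ grows further. To our knowledge, neither effect has been found before for sample correlations, and even the limit of $L_{n1}$ was unknown in this range.

Several related ideas should be credited. Pham [11] studies the largest absolute inner product of subexponentially many points from the Fisher–von Mises–Langevin and Watson distributions. He uses the tangent–normal decomposition, Laplace's method and a truncated Chen–Stein argument, as we do. His variational problem also bifurcates, but at its minimizers the two points are equally far from the equator. In [6], finitely many indices dominate the maximum of a Gaussian field on pairs as its correlation approaches the largest admissible value. The mechanism in our hub phase is that of the two-level generalized random energy model of Derrida [4], and the limit is a cascade of Ruelle [14]; see Kistler [10] for the constrained first moment method.

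We write $u_n\sim v_n$ if $u_n/v_n\to1$, and use $\xrightarrow{d}$, $o_p$ and $O_p$ in their usual senses. "With high probability" means with probability tending to one. The constants $C,C_1$ do not depend on $n$ and may change between occurrences.

Section 2 contains the results, comments and the application. Section 3 contains the proofs.

## 2 Main results and discussions

Put $m=n-1$. The standing assumption is

$$\rho\in(0,1)\text{ is fixed},\qquad \beta_n:=\frac{\log p}{m}\to\beta\in(0,\infty). \tag{2.1}$$

Set $A=1/(1-\rho)$ and $a=\sqrt{A-1}$. For $t,s,r\in[-1,1]$ define

$$h(t)=\frac{at+\sqrt{a^2t^2+4}}2,\qquad g(t)=\log h(t)+\frac{h(t)^2-A}2,$$

$$I(t)=-\tfrac12\log(1-t^2)-g(t),\qquad D=1-t^2-s^2-r^2+2tsr,$$

$$K(t,s,r)=-\tfrac12\log D-g(t)-g(s),$$

with $K=\infty$ if $D\le0$. These are large deviation rates given the factor. The rate for one variable to have sample correlation $t$ with the factor is $I(t)$. The rate for two variables to have sample correlations $t,s$ with the factor and $r$ with each other is $K(t,s,r)$. Let

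$$H(t,r)=\min_sK(t,s,r),\qquad J(r)=\min_{t,s}K(t,s,r).$$

The following facts are proved in Section 3.1. The first minimum is attained at a unique point $s_*(t,r)$. For $-1<r<\rho$, the second is attained only at a pair $t_-(r)\le t_+(r)$ and its transpose. Put $r_c=-2(1-\rho)$. If $r\ge r_c$, then $h(t_\pm)^2=x$, where $x>1$ and

$$(x-1)(2x-1)=a^2(1+r)x,\qquad J(r)=A-x-\frac12\log\frac{(1-r)x(x-1)}{a^2}. \tag{2.2}$$

If $r<r_c$, then

$$h(t_\pm)^2=\frac{A\pm\sqrt{A^2-4/r^2}}2,\qquad J(r)=\frac A2+\frac12\log\frac{a^2r^2}{1-r^2}. \tag{2.3}$$

There are unique numbers $\tau\in(-1,\sqrt\rho)$, $r_0\in(-1,\rho)$ and $r_h\in(-1,\sqrt\rho\,\tau)$ such that

$$I(\tau)=\beta,\qquad J(r_0)=2\beta,\qquad H(\tau,r_h)=2\beta. \tag{2.4}$$

The parameters $(\rho,\beta)$ fall into three disjoint classes:

- the *symmetric phase*, where $r_0\ge r_c$;
- the *asymmetric phase*, where $r_0<r_c$ and $t_-(r_0)\ge\tau$;
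- the *hub phase*, where $r_0<r_c$ and $t_-(r_0)<\tau$.

Define

$$(t_1,t_2,\ell)=\begin{cases}(\tau,\ s_*(\tau,r_h),\ r_h)&\text{in the hub phase},\\ (t_-(r_0),\ t_+(r_0),\ r_0)&\text{otherwise}.\end{cases}$$

Finally, with $h_i=h(t_i)$, let

$$\lambda=\frac{t_1t_2-\ell}{D(t_1,t_2,\ell)},\qquad \kappa=\frac{h_1(A-h_1^2)}{a^2h_2(t_1t_2-\ell)},\qquad \sigma=\frac{(A-h_1^2)/\kappa+A-h_2^2}{\sqrt2\,\lambda}. \tag{2.5}$$

All three are positive.

### 2.1 Main results

We begin with the phase diagram. For $\rho>1/2$ put

$$\beta_1=\frac A4+\frac14\log\frac{4(A-1)}{A^2-4}.$$

**THEOREM 2.1** *There is a constant $\rho_*\in(1/2,2/3)$ with the following properties.*

*(i). If $\rho\le1/2$, every $\beta$ is in the symmetric phase.*

*(ii). If $1/2<\rho\le\rho_*$, the phase is symmetric for $\beta\le\beta_1$ and asymmetric for $\beta>\beta_1$.*

*(iii). If $\rho>\rho_*$, there are numbers $\beta_2,\beta_3$ with $\beta_1<\beta_2<\beta_3<\infty$ such that the phase is symmetric on $(0,\beta_1]$, hub on $(\beta_2,\beta_3)$, and asymmetric on $(\beta_1,\beta_2]\cup[\beta_3,\infty)$.*

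*(iv). The function $\kappa(\rho,\beta)$ is continuous. It equals $1$ outside the hub phase, and its range on the hub phase is $(0,1)$.*

Formula (3.8) determines $\rho_*$, $\beta_2$ and $\beta_3$. Numerically $\rho_*\approx0.586$. For $\rho=3/4$ one has $\beta_1=1$, $\beta_2\approx1.01$ and $\beta_3\approx3.07$. No numerical value is used in the proofs.

The next result gives the size of the smallest entries.

**THEOREM 2.2** *Assume (2.1) and fix $k\ge1$. Then $L_{nk}\to\ell$ in probability, and*

$$\sqrt n\,\big(L_{nk}-\ell(\rho,\beta_n)\big)\xrightarrow{d}N(0,\sigma^2).$$

*The sample variances of the two variables producing $L_{nk}$, taken in increasing order, converge in probability to $h_1^2/A$ and $h_2^2/A$. These limits are equal if and only if the phase is symmetric, which holds if and only if $\ell\ge-2(1-\rho)$.*

In the asymmetric phase everything has a closed form.

**COROLLARY 2.1** *Assume (2.1) with $(\rho,\beta)$ in the asymmetric phase. Then*

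$$\ell=-\Big(1+\frac{\rho}{1-\rho}\,e^{\frac1{1-\rho}-4\beta}\Big)^{-1/2},\qquad \sigma=\frac{|\ell|(1-\ell^2)}{\sqrt2\,(1-\rho)}.$$

*The sample variances of the minimizing pair converge in probability to $\frac12\big(1\pm\sqrt{1-4(1-\rho)^2/\ell^2}\big)$. Their sum tends to $1$ and the sample covariance of the pair tends to $-(1-\rho)$, whatever the value of $\beta$ in this phase.*

We turn to the scale $1/n$ and to the positions of the entries. Let $(E_j)_{j\ge1}$ and $(\Gamma_b)_{b\ge1}$ be the arrival times of two independent Poisson processes of rate one. Put $S=\sum_{b\ge1}\Gamma_b^{-1/\kappa}$ in the hub phase, and $S=1$ otherwise.

**THEOREM 2.3** *Assume (2.1) and fix $k\ge1$. There are centerings $c_n$, random only through the sample variance of $\xi_1,\dots,\xi_n$, such that*

$$\big(\lambda n(L_{nj}-c_n)\big)_{j\le k}\xrightarrow{d}\big(\log E_j-\log S\big)_{j\le k}. \tag{2.6}$$

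*(i). Outside the hub phase, the edges of $\mathcal F_{nk}$ are disjoint with high probability.*

*(ii). In the hub phase, $\mathcal F_{nk}$ is a disjoint union of stars with high probability. Partition $\{1,\dots,k\}$ by putting two ranks in the same block when their edges belong to the same star. The probability of any given partition with block sizes $k_1,\dots,k_d$ converges to*

$$\frac{\kappa^{d-1}(d-1)!}{(k-1)!}\prod_{i=1}^d\prod_{j=1}^{k_i-1}(j-\kappa). \tag{2.7}$$

*All these assertions also hold conditionally on almost every realization of the factor.*

Formula (2.7) is the sampling formula of the Poisson–Dirichlet distribution $\mathrm{PD}(\kappa,0)$. Taking $k=2$ gives a simple meaning to $\kappa$.

**COROLLARY 2.2** *Under (2.1), the probability that $L_{n1}$ and $L_{n2}$ involve a common variable converges to $1-\kappa$. The limit is positive if and only if $\rho>\rho_*$ and $\beta_2<\beta<\beta_3$.*

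### 2.2 Discussions

1. In the symmetric phase, $\sigma=\sqrt2\,a^2(1-\ell^2)/(2x-1)$, with $x$ as in (2.2) at $r=\ell$. As $\beta\to0$ this tends to $\sqrt2\rho(1-\rho)$, the standard deviation found in [5] for the largest entry. As $\rho\to0$, (2.2) gives $J(r)\to-\frac12\log(1-r^2)$, so $\ell$ tends to the limit found in [2].

2. The threshold $1/2$ in Theorem 2.1 is unrelated to the condition $\rho<1/2$ imposed in [5] on sample covariances. Indeed, the asymmetry comes from normalizing by the sample variances. For two centered columns $V_1,V_2$, the difference $V_1-V_2$ is isotropic in the space of centered vectors and independent of $V_1+V_2$. Conditioning on $V_1'V_2$ constrains only the lengths of these two vectors. They remain nearly orthogonal, so $\|V_1\|/\|V_2\|\to1$ in probability.

3. The centering $c_n$ is defined by an exact quantile equation, and we evaluate it up to $O((\log n)/n)$. We do not treat $\beta\in\{0,\infty\}$, correlations depending on $n$, or non-Gaussian data.

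4. *Methodology of the proofs.*

   a). Given the factor, the normalized columns are i.i.d. on a sphere. The expected number of pairs with correlation near $r$ is about $e^{m(2\beta-J(r))}$, which suggests the limit $r_0$.

   b). For $r<r_c$, the function $H(\cdot,r)$ has two wells. This produces the asymmetry.

   c). No variable has correlation with the factor appreciably below $\tau$. If $t_-(r_0)<\tau$, the expectation in a) is therefore carried by variables that are absent from the sample. The few variables nearest to $\tau$ take their place and become hubs.

   d). We compare probabilities at nearby thresholds instead of evaluating each of them. This avoids any non-degeneracy assumption on the Hessian of $K$, and so covers the phase boundaries.

### 2.3 An application to positivity of the sample correlation matrix

A simple check on a one-factor model with positive loadings is whether all sample correlations are positive. We can say exactly how many variables this check tolerates in the model (1.1). Let

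$$x_0=\frac{A+2+\sqrt{(A+2)^2-8}}4,\qquad \beta_0=\frac{A-x_0}2-\frac14\log\frac{x_0(x_0-1)}{A-1}.$$

**COROLLARY 2.3** *Under (2.1), the probability that all $\hat\rho_{ij}$ are positive tends to $1$ if $\beta<\beta_0$ and to $0$ if $\beta>\beta_0$. If $\log p=\beta_0n+u\sqrt n+o(\sqrt n)$ with $u\in\mathbb R$, it tends to $\Phi\big(-\sqrt2\,u/(A-x_0)\big)$, where $\Phi$ is the standard normal distribution function.*

## 3 Proofs

Sections 3.1 and 3.2 are deterministic. Section 3.3 collects the probability estimates, and Sections 3.4 and 3.5 prove the two conditional limit theorems.

### 3.1 The variational problem

The function $h$ is positive and increasing, with $h-1/h=at$ and $h(\sqrt\rho)^2=A$. Differentiation gives

$$h'=\frac{ah^2}{1+h^2},\qquad g'=ah,\qquad \partial_ag=\frac{h^2-A}a,\qquad I'(t)=\frac{h(h^2-A)}{a(1-t^2)}. \tag{3.1}$$

Thus $I$ decreases from $\infty$ to $0$ on $(-1,\sqrt\rho]$ and increases afterwards. We will use the identities

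$$D=(1-t^2)(1-r^2)-(s-rt)^2=1-r^2-t(t-rs)-s(s-rt), \tag{3.2}$$

$$K=I(t)+I(s)-\tfrac12\log(1-z^2),\qquad z=\frac{r-ts}{\sqrt{(1-t^2)(1-s^2)}}, \tag{3.3}$$

$$\partial_tK=\frac{t-rs}D-ah(t)=I'(t)+\frac{(s-rt)(ts-r)}{(1-t^2)D},\qquad \partial_rK=\frac{r-ts}D. \tag{3.4}$$

The formulas for $\partial_sK$ follow by symmetry. Put $G(t,r)=H(t,r)-I(t)$.

**LEMMA 3.1** *For $|t|,|r|<1$, the function $K(t,\cdot,r)$ has a unique critical point $s_*$. It is the minimizer, and $\partial_s^2K>0$ there. The functions $s_*$ and $H$ are smooth in $(t,r,a)$, and $H\to\infty$ as $|t|\to1$ or $|r|\to1$. Moreover, $\partial_rH$ has the sign of $r-\sqrt\rho\,t$, $H(t,\sqrt\rho\,t)=I(t)$, and*

$$\partial_tG(t,r)=\frac{ah(s_*)(ts_*-r)}{1-t^2}. \tag{3.5}$$

**Proof.** The set $\{s:D>0\}$ is an interval, and $K\to\infty$ at its ends. At a critical point $(s-rt)/D=ah(s)$, so

$$\partial_s^2K=\frac1D+2a^2h(s)^2-\frac{a^2h(s)^2}{1+h(s)^2}>0.$$

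This proves uniqueness, and smoothness follows from the implicit function theorem. Since $D\le(1-t^2)(1-r^2)$ and $g$ is bounded, $H$ diverges as stated.

If $\partial_rH=0$, then $z=0$ by (3.4). Hence $I'(s_*)=0$, so $s_*=\sqrt\rho$ and $r=\sqrt\rho\,t$. Together with the divergence at $r=\pm1$, this gives the sign of $\partial_rH$. The value at $r=\sqrt\rho\,t$ follows from (3.3), and (3.5) follows from (3.4). ■

**LEMMA 3.2** *Let $-1<r<\rho$.*

*(i). $K(\cdot,\cdot,r)$ has exactly one critical point $(t_0,t_0)$ on the diagonal, and $x=h(t_0)^2$ solves the equation in (2.2). If $r\ge r_c$, there is no other critical point. If $r<r_c$, the only others are $(t_-,t_+)$ and $(t_+,t_-)$, given by (2.3).*

*(ii). If $r<r_c$, then $t_-<t_0<t_+$, the two off-diagonal points are the minimizers, and $\partial_tH>0$ on $(t_-,t_0)$. Also, $s_*(t,r)>t$ if and only if $t<t_0$.*

*(iii). At every critical point, $t,s<\sqrt\rho$ and $ts>r$. Both $J(r)$ and $J_0(r):=K(t_0,t_0,r)$ have negative derivatives. The function $J$ is given by (2.2)–(2.3), is $C^1$ in $(r,a)$, and maps $(-1,\rho)$ onto $(0,\infty)$.*

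**Proof.** (i). With $u=h(t)$ and $v=h(s)$, the critical point equations are

$$u-\frac1u-r\Big(v-\frac1v\Big)=a^2Du,\qquad v-\frac1v-r\Big(u-\frac1u\Big)=a^2Dv. \tag{3.6}$$

Eliminating $D$, and separately substituting (3.6) into (3.2), we obtain

$$(u^2-v^2)\Big(\frac1{uv}+r\Big)=0,\qquad D(u^2+v^2-1)=1-r^2. \tag{3.7}$$

Suppose $u^2=v^2=x$. Then $(x-1)(1-r)=a^2Dx$ and $D=(1-r^2)/(2x-1)$. So $x>1$ and

$$\varphi(x):=2x-3+1/x=a^2(1+r).$$

As $\varphi$ increases on $[1,\infty)$, there is at most one such point. There is one, because the minimizer of $K(t,t,r)$ is a critical point by symmetry.

Suppose $u\ne v$. Then $uv=-1/r$, and the left sides of (3.6) equal $(1-r^2)u$ and $(1-r^2)v$. Hence $a^2D=1-r^2$ and $u^2+v^2=A$. Distinct positive solutions exist exactly when $r<-2/A=r_c$, and they are those in (2.3).

Conversely, for these $u,v$ put $t=(u-1/u)/a$, $s=(v-1/v)/a$ and $D_0=(1-r^2)/a^2$. Then $t-rs=auD_0$ and $s-rt=avD_0$, so (3.2) gives $D=a^2D_0-(A-2)D_0=D_0>0$. By (3.2) this forces $|t|,|s|<1$, and (3.6) holds.

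(ii). By Lemma 3.1, the critical points of $H(\cdot,r)$ are the three distinct numbers $t_-,t_0,t_+$. Since $H(t_-,r)=H(t_+,r)$, Rolle's theorem places $t_0$ between the other two. Next,

$$\frac{d^2}{d\epsilon^2}K(t_0+\epsilon,t_0-\epsilon,r)\Big|_{\epsilon=0}=\frac{2(1+r)}D-\frac{2a^2x}{1+x}=\frac{4(2x-1)(1+rx)}{(1-r^2)(1+x)}.$$

For $r<r_c$ we have $\varphi(1/|r|)=(1+r)(2+r)/|r|<a^2(1+r)$. Thus $x>1/|r|$ and the last display is negative. So $t_0$ is not a local minimum of $H(\cdot,r)$. It follows that $\partial_tH$ has signs $-,+,-,+$ on the four intervals cut out by the critical points.

If $s_*(t,r)=t$, then $(t,t)$ is critical by symmetry. Hence $s_*(t,r)-t$ vanishes only at $t_0$. It is positive at $t_-$ and negative at $t_+$, which proves the last claim.

(iii). Off the diagonal $u^2+v^2=A$. On the diagonal $x<A$, because $\varphi(A)=a^2(1+\rho)$. So $t,s<\sqrt\rho$. At a critical point $\partial_tG=-I'(t)>0$, and (3.5) gives $ts>r$, that is, $\partial_rK<0$.

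Inserting the values of $D$ found in (i) gives (2.2) and (2.3). The minimizers depend continuously on $(r,a)$, since $x=A/2$ at $r=r_c$. Away from the curve $r=r_c$, the gradient of $J$ is the $(r,a)$-gradient of $K$ at a minimizer. This gradient extends continuously across the curve, so $J$ is $C^1$ and $J'<0$. Likewise $J_0'=\partial_rK(t_0,t_0,r)<0$. Finally, $J(-1+)=\infty$ and $J(\rho-)=0$. ■

These lemmas justify the definitions in (2.4). We now regard all parameters as functions of $(a,\beta)$, and put $\theta=-I'(\tau)>0$.

**LEMMA 3.3** *(i). In every phase, $K(t_1,t_2,\ell)=2\beta$, $\lambda>0$, $\ell<\sqrt\rho\,\tau$, $\tau\le t_1\le t_2<\sqrt\rho$ and $I(t_2)<\beta$.*

*(ii). Outside the hub phase, $\kappa=1$. In the hub phase, $\ell<r_c$, $\partial_tH(\tau,\ell)>0$ and $\kappa=\theta/\partial_tG(\tau,\ell)\in(0,1)$.*

*(iii). On $\{t\ge\tau,\ s\ge\tau,\ r\le\ell\}$ we have $K\ge2\beta$, with equality only at $(t_1,t_2,\ell)$ and $(t_2,t_1,\ell)$.*

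*(iv). The functions $t_1,t_2,\lambda,\kappa$ are continuous, and $\ell$ is $C^1$, with*

$$\partial_a\ell=\frac{\sqrt2\,\sigma}a,\qquad \partial_\beta\ell=-\frac{1+1/\kappa}\lambda.$$

**Proof.** By (3.1) and (3.5), $\kappa=-I'(t_1)/\partial_tG(t_1,\ell)$.

*Step 1: outside the hub phase.* Lemma 3.2(iii) gives $\lambda>0$ and $t_1\le t_2<\sqrt\rho$. Then (3.3) gives $I(t_1)+I(t_2)<2\beta$, so $I(t_2)<\beta$. In the symmetric phase this implies $t_1=t_2>\tau$. In the asymmetric phase $t_1\ge\tau$ by definition. Since $J(\sqrt\rho\,\tau)\le H(\tau,\sqrt\rho\,\tau)=\beta<J(\ell)$, we have $\ell<\sqrt\rho\,\tau$. Also $\partial_tH(t_1,\ell)=0$, so $\kappa=1$. Assertion (iii) follows from the strict monotonicity of $J$.

*Step 2: the hub phase.* By (3.3), $2I(t_-(r_c))<J(r_c)<2\beta$. Hence $t_-(r_c)>\tau>t_-(r_0)$. By (2.3), $t_-$ is continuous and strictly increasing on $(-1,r_c]$, so $t_-(r_1)=\tau$ for some $r_1\in(r_0,r_c)$.

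Now $H(\tau,r_1)=J(r_1)<2\beta$, whereas $H(\tau,r)\ge2\beta$ for $r\le\ell$. Therefore $\ell<r_1<r_c$ and $t_-(\ell)<\tau$.

By definition $\ell<\sqrt\rho\,\tau$, so $\lambda=-\partial_rH(\tau,\ell)>0$. Then (3.3) gives $I(t_2)<\beta$, whence $s_*(\tau,\ell)=t_2>\tau$. Lemma 3.2(ii) now yields

$$t_-(\ell)<\tau<t_0(\ell),\qquad \partial_tH(\tau,\ell)>0.$$

Thus $\kappa=\theta/(\theta+\partial_tH(\tau,\ell))\in(0,1)$. The first formula in (3.4) shows that $t_1-\ell t_2>0$. The second, applied to $\partial_sK=0$, then gives $I'(t_2)<0$. So $t_2<\sqrt\rho$.

For (iii), fix $r\le\ell$ and minimize $K(\cdot,\cdot,r)$ over $[\tau,1]^2$. We may assume the minimum is finite. If a minimizer has a coordinate equal to $\tau$, its value is at least $H(\tau,r)\ge2\beta$, with equality only in the stated cases. Otherwise it is a critical point. It must be the diagonal one, since $t_-(r)\le t_-(\ell)<\tau$. Its value is then

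$$J_0(r)\ge J_0(\ell)=H(t_0(\ell),\ell)>H(\tau,\ell)=2\beta.$$

*Step 3: regularity.* The functions $\tau,r_0,r_h$ are $C^1$ on the whole parameter set. Differentiating $J(r_0)=2\beta$ and using (3.1) gives the formulas in (iv) with $\kappa=1$. On the closure of the hub phase, the other two equations in (2.4) give

$$\theta\,d\tau=\frac{A-h_1^2}a\,da-d\beta,\qquad \lambda\,dr_h=\theta\Big(\frac1\kappa-1\Big)d\tau+\frac{2A-h_1^2-h_2^2}a\,da-2\,d\beta,$$

with the constants evaluated at $(\tau,s_*(\tau,r_h),r_h)$. These are again the formulas in (iv).

The hub phase is open, and $t_-(r_0)=\tau$ on its boundary. There $H(\tau,r_0)=2\beta$ and $r_0<\sqrt\rho\,\tau$, so $r_h=r_0$ and $s_*(\tau,r_h)=t_+(r_0)$. Thus the two definitions of $(t_1,t_2,\ell)$ agree on the boundary, and so do the gradients of $r_0$ and $r_h$. ■

### 3.2 Proof of Theorem 2.1

If $\rho\le1/2$, then $r_c\le-1$, which gives (i). Assume $A>2$. Since $J(r_c)=2\beta_1$, the symmetric phase is $\beta\le\beta_1$.

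*Step 1: a criterion for hubs.* As $\beta$ increases from $\beta_1$ to $\infty$, the number $x=h(t_-(r_0))^2$ decreases continuously and strictly from $A/2$ to $x_A=(A-\sqrt{A^2-4})/2<1$. Put $q=x(A-x)-1=r_0^{-2}-1$. Then $a^2x(1-t_-^2)=a^2x-(x-1)^2=q+x$. Together with (2.3), this gives

$$\beta=\frac A4+\frac14\log\frac{A-1}q,\qquad 4\big[I(t_-(r_0))-\beta\big]=\Delta_A(x):=A-2x+\log\frac{(A-1)q}{(q+x)^2}. \tag{3.8}$$

So the hub phase is $\{\Delta_A>0\}$. We have $\Delta_A(x_A+)=-\infty$. Also $\Delta_A(A/2)<0$, by Lemma 3.3(i) at $\beta=\beta_1$.

*Step 2: $\Delta_A$ is unimodal.* With $d=A-2x$,

$$(q+x)\Delta_A'(x)=d\Big(\frac xq-1\Big)-2(q+x+1).$$

On $[1,A/2]$ we have $q\ge A-2\ge d\ge0$, so the right side is negative. On $(x_A,1]$, both $d$ and $x/q=1/(A-x-1/x)$ decrease. Hence the positive part of the first term is nonincreasing there, starting from $+\infty$, while $2(q+x+1)$ is positive and strictly increasing. Thus $\Delta_A'$ has exactly one zero. Consequently $\{\Delta_A>0\}$ is empty or is an open interval whose closure lies in $(x_A,A/2)$.

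*Step 3: dependence on $A$.* With $w=x/q$,

$$\partial_A\Delta_A(x)=\frac1{A-1}+1+w-\frac{2w}{1+w}>0.$$

The interval $(x_A,A/2]$ also grows with $A$. So $\max\Delta_A$ is strictly increasing in $A$, and it is continuous. As $A\downarrow2$, we have $q\to0$ and $x\to1$ uniformly, so the maximum tends to $-\infty$. On the other hand $\Delta_3(1)=1-\log2>0$. The maximum therefore vanishes at a unique $A_*\in(2,3)$. Taking $\rho_*=1-1/A_*$ proves (ii) and (iii), with $\beta_2,\beta_3$ corresponding to the two zeros of $\Delta_A$.

*Step 4: the range of $\kappa$.* By Lemma 3.3 and the intermediate value theorem, it remains to show that $\inf\kappa=0$. Let $A\to\infty$ and choose $\beta=I(-1/2)$. Then $\tau=-1/2$, $h(\tau)\sim2/a$ and $\beta=A/2+O(\log A)$.

By (2.3), the equation $t_-(r_1)=\tau$ has a solution $r_1\to-1/2$, and $J(r_1)=A/2+O(\log A)<2\beta$. So $r_0<r_1$ and we are in the hub phase. Moreover $\ell<r_1$, as in the proof of Lemma 3.3.

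Since $t_2-\ell\tau=ah_2D>0$, eventually $t_2>1/5$ and $h_2>a/5$. Hence

$$-\tfrac12\log D=2\beta+g(\tau)+g(t_2)\ge A/50-O(\log A).$$

It follows that $D\to0$ and $t_2-\ell\tau=ah_2D\to0$. By (3.2), $\ell\to-1$, and so $t_2\to1/2$. Now (2.5) gives $\kappa\sim16/(3A)\to0$. ■

### 3.3 Some technical tools

We remove the sample means and condition on the factor, following [5]. Let $\mathcal O$ be an $m\times n$ matrix with orthonormal rows orthogonal to $(1,\dots,1)$. Apply $\mathcal O$ to the $i$th column of the data and divide by $\sqrt{m(1-\rho)}$. The result is

$$V_i=a_ne+Z_i/\sqrt m,\qquad a_n=a\,\|\mathcal O\xi\|/\sqrt m,\qquad e=\mathcal O\xi/\|\mathcal O\xi\|,$$

where $\xi=(\xi_1,\dots,\xi_n)'$ and the $Z_i$ are i.i.d. $N_m(0,\mathbf I)$, independent of $\xi$. Since $(a_n/a)^2$ is the sample variance of the factor,

$$a_n\to a\ \text{ a.s.},\qquad \sqrt n\,(a_n-a)\xrightarrow{d}N(0,a^2/2). \tag{3.9}$$

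Write

$$U_i=V_i/\|V_i\|=T_ie+\sqrt{1-T_i^2}\,W_i,\qquad W_i\perp e.$$

Then $\hat\rho_{ij}=U_i'U_j$ and $\hat\sigma_{ii}=\|V_i\|^2/A$. Given the factor, the $U_i$ are i.i.d., and $W_i$ is uniform on the unit sphere of $e^\perp$ and independent of $T_i$.

*Until the end of Section 3.5 the factor is fixed, with $a_n\to a$, and all probabilities are conditional on it.* We write $g_n,I_n,K_n,H_n,G_n$ for the functions with $a_n$ in place of $a$. Put $\ell_n=\ell(a_n,\beta_n)$ and $\epsilon_n=(\log m)/m$.

Let $f_n(t)$ be the density of $T_1$, and $f_n(t,s,r)$ that of $(T_1,T_2,\hat\rho_{12})$. Put $Q_n(t,r)=P(\hat\rho_{12}\le r\mid T_1=t)$. By rotation invariance about $e$, we have $P(\hat\rho_{12}\le r\mid U_1)=Q_n(T_1,r)$.

**LEMMA 3.4** *There are positive continuous functions $w_1,w_2,w_3$ such that the following hold uniformly on compact subsets of the indicated sets:*

$$f_n(t)\sim m^{1/2}w_1(t)e^{-mI_n(t)}\qquad(|t|<1);$$

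$$f_n(t,s,r)\sim m^{3/2}w_2(t,s,r)e^{-mK_n(t,s,r)}\qquad(D>0);$$

$$P(T_1\le t)\sim f_n(t)/(m|I'(t)|)\qquad(-1<t<\sqrt\rho);$$

$$Q_n(t,r)\sim m^{-1/2}w_3(t,r)e^{-mG_n(t,r)}\qquad(|t|<1,\ -1<r<\sqrt\rho\,t).$$

*In the last case, given $T_1=t$ and $\hat\rho_{12}\le r$, we have $T_2-s_*(t,r)\to0$ in probability, with the same uniformity. Also, $f_n(t,s,r)\le Cm^{3/2}e^{-(m-4)K_n(t,s,r)}$ everywhere.*

**Proof.** The density of $U_1$ relative to the uniform distribution, at a point with $e$-coordinate $t$, is $\psi_n(t)=E\exp(\sqrt m\,a_nt\|Z_1\|-ma_n^2/2)$. By Stirling's formula,

$$\psi_n(t)\sim\sqrt{\frac m\pi}\int_0^\infty\exp\Big\{m\Big[\log v-\frac{v^2-1}2+a_ntv-\frac{a_n^2}2\Big]\Big\}\frac{dv}v. \tag{3.10}$$

The bracket has second derivative $-1-v^{-2}$. Its maximum is $g_n(t)$, attained where $v-1/v=a_nt$. Laplace's method gives, uniformly on $[-1,1]$,

$$\psi_n(t)\sim\sqrt{2/(1+h(t)^2)}\;e^{mg_n(t)}.$$

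For independent uniform vectors, $T_1$, $T_2$ and $z=W_1'W_2$ are independent. Their densities are proportional to $(1-t^2)^{(m-3)/2}$, $(1-s^2)^{(m-3)/2}$ and $(1-z^2)^{(m-4)/2}$, with normalizing constants asymptotic to $\sqrt{m/2\pi}$. Changing from $z$ to $r$ by (3.3), we obtain, uniformly in all arguments,

$$f_n(t)\sim\Big(\frac m{2\pi}\Big)^{1/2}(1-t^2)^{\frac{m-3}2}\psi_n(t),\qquad f_n(t,s,r)\sim\Big(\frac m{2\pi}\Big)^{3/2}D^{\frac{m-4}2}\psi_n(t)\psi_n(s).$$

This proves the first two formulas and, since $g_n$ is uniformly bounded, the global bound. The third formula is Laplace's method at an endpoint.

For the fourth, integrate $f_n(t,s,r')/f_n(t)$ over $s$ and $r'\le r$. By Lemma 3.1, the exponent $K_n(t,s,r')$ has its unique minimum on this region at $(s_{*n},r)$, where $s_{*n}$ is $s_*(t,r)$ computed with $a_n$. Near that point,

$$K_n(t,s,r')-H_n(t,r)=(1+o(1))\Big[\tfrac12\partial_s^2K_n\cdot(s-s_{*n})^2+|\partial_rK_n|\,(r-r')\Big].$$

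Both coefficients are locally uniformly positive. By the global bound, the complement of any neighborhood of the point contributes an exponentially small fraction. Integration over the neighborhood gives the formula and the concentration of $T_2$. ■

**LEMMA 3.5** *Let $F_n\subset[-1,1]^3$ be Borel sets. Suppose $K>2\beta$ at every subsequential limit of points chosen from the $F_n$. Then $p^2P\big((T_1,T_2,\hat\rho_{12})\in F_n\big)\to0$.*

**Proof.** The map $K:[-1,1]^3\to[0,\infty]$ is continuous, and $g_n\to g$ uniformly. By compactness, $\liminf_n\inf_{F_n}K_n>2\beta$. Apply the global bound of Lemma 3.4. ■

Define $\tau_n$ by $P(T_1\le\tau_n)=1/p$. By Lemma 3.4, $P(T_1\le\tau(a_n,\beta_n))$ is of order $m^{-1/2}/p$. The same lemma then gives, for large $n$,

$$\tau(a_n,\beta_n)\le\tau_n\le\tau(a_n,\beta_n)+C\epsilon_n, \tag{3.11}$$

and, locally uniformly in $u\in\mathbb R$,

$$pP(T_1\le\tau_n+u/m)\to e^{\theta u},\qquad pf_n(\tau_n)\sim\theta m. \tag{3.12}$$

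The last tool is a consequence of Theorem 1 of Arratia, Goldstein and Gordon [1].

**LEMMA 3.6** *Let $Y_\alpha$ be finitely many indicators. Suppose each $\alpha$ lies in an index set $B_\alpha$ such that $Y_\alpha$ is independent of $\{Y_\gamma:\gamma\notin B_\alpha\}$. The total variation distance between $\sum Y_\alpha$ and the Poisson distribution with the same mean is at most $2(b_1+b_2)$, where*

$$b_1=\sum_\alpha\sum_{\gamma\in B_\alpha}EY_\alpha\,EY_\gamma,\qquad b_2=\sum_\alpha\sum_{\gamma\in B_\alpha\setminus\{\alpha\}}EY_\alpha Y_\gamma.$$

### 3.4 A proposition on the phases without hubs

Outside the hub phase, let $c_n$ be the smallest solution of

$$\Lambda_n(c_n)=1,\qquad\text{where }\ \Lambda_n(r)=\binom p2P(T_1>\tau_n,\ T_2>\tau_n,\ \hat\rho_{12}\le r).$$

Call $\{i,j\}$ a *$y$-edge* if $\hat\rho_{ij}\le c_n+y/m$. Point processes below live on $[-\infty,\infty)$, so their convergence includes the counts of left half-lines.

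**Proposition 3.1** *Outside the hub phase, $c_n=\ell_n+O(\epsilon_n)$. The points $m(\hat\rho_{ij}-c_n)$, $i<j$, converge in distribution to a Poisson process with mean $e^{\lambda y}$ on $(-\infty,y]$. For each $y$ and $\delta>0$, with high probability the $y$-edges are disjoint, and each has $(T_i,T_j)$ within $\delta$ of $(t_1,t_2)$ or $(t_2,t_1)$.*

**Proof.** *Step 1: the location of $c_n$.* Let $(t_{1n},t_{2n},\ell_n)$ be the triple belonging to $(a_n,\beta_n)$, whatever its phase. It converges to $(t_1,t_2,\ell)$ by Lemma 3.3(iv). Choose small fixed boxes around $(t_1,t_2,\ell)$ and $(t_2,t_1,\ell)$ on which $D$ is bounded below, $\nabla K_n$ is bounded and $\partial_rK_n\le-\lambda/2$.

Let $B$ be a large constant and $C$ as in (3.11). Consider the cube of side $1/m$ with lowest corner

$$(t_{1n}+C\epsilon_n,\ t_{2n}+C\epsilon_n,\ \ell_n+B\epsilon_n).$$

On it, $t,s\ge\tau_n$ and $K_n\le2\beta_n-(\lambda B/2-C_1)\epsilon_n$, with $C_1$ independent of $B$. So $\Lambda_n(\ell_n+(B+1)\epsilon_n)$ is at least a constant times $m^{\lambda B/2-C_1-3/2}$, which diverges.

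Now let $t,s>\tau_n$ and $r\le\ell_n-B\epsilon_n$. Inside the boxes, (3.11) and Lemma 3.3(iii) for $(a_n,\beta_n)$ give

$$K_n(t,s,r)\ge K_n(t,s,\ell_n)+\lambda B\epsilon_n/2\ge2\beta_n+\lambda B\epsilon_n/2.$$

The part outside the boxes is negligible by Lemmas 3.3(iii) and 3.5. Hence $\Lambda_n(\ell_n-B\epsilon_n)\le Cm^{3/2-\lambda B/2}+o(1)\to0$. This proves the first assertion.

*Step 2: the mean.* Let $N_\delta$ be the set of $(t,s)$ with $t,s>\tau_n$ that lie within $\delta$ of $(t_1,t_2)$ or $(t_2,t_1)$. By Lemmas 3.3(iii) and 3.5,

$$\Lambda_n(c_n+y/m)=\binom p2\int_{N_\delta}\int_{c_n-\delta}^{c_n}f_n(t,s,r+y/m)\,dr\,dt\,ds+o(1).$$

For small $\delta$, Lemma 3.4 shows that $f_n(t,s,r+y/m)/f_n(t,s,r)=e^{\lambda y+O(\delta)+o(1)}$ on this region. Comparing with $y=0$ and letting $\delta\downarrow0$, we get

$$\Lambda_n(c_n+y/m)\to e^{\lambda y}. \tag{3.13}$$

*Step 3: expected degrees are small.* We claim that, for small $\delta$ and all fixed $L,y$,

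$$\sup\big\{pQ_n(t,c_n+y/m):\ t\ge\tau_n-L/m,\ \operatorname{dist}(t,\{\tau,t_1,t_2\})\le\delta\big\}\to0. \tag{3.14}$$

Lemma 3.4 applies near all three points, because $\ell<\sqrt\rho\,\tau$. The convergence is exponentially fast near any $t$ with $G(t,\ell)>\beta$. This covers $t_2$, since $G(t_2,\ell)=2\beta-I(t_2)$. If $t_1>\tau$, it covers $t_1$ in the same way. In that case it also covers $\tau$, which is not a minimizer of $H(\cdot,\ell)$, so that $H(\tau,\ell)>2\beta$.

There remains the neighborhood of $\tau$ when $t_1=\tau$. Here $\partial_tH(\tau,\ell)=0$ and $\partial_tG(\tau,\ell)=\theta>0$. So $G_n$ increases in $t$ nearby, and this part of the supremum is $O(pQ_n(\tau_n,c_n))$.

Fix $B>0$. Since $\partial_tH(\tau,\ell)=0$, Lemma 3.4 gives

$$f_n(t)Q_n(t,c_n)\sim f_n(\tau_n)Q_n(\tau_n,c_n)\quad\text{uniformly for }t\in[\tau_n,\tau_n+B/m].$$

Given such a value of $T_1$ and $\hat\rho_{12}\le c_n$, the variable $T_2$ concentrates at $t_2>\tau$. Hence, by (3.12),

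$$1=\Lambda_n(c_n)\ge(1+o(1))\,\frac{\theta B}2\,pQ_n(\tau_n,c_n).$$

As $B$ is arbitrary, $pQ_n(\tau_n,c_n)\to0$. This proves (3.14).

*Step 4: removing the truncation.* The probability that some $y$-edge has an endpoint with $T_i\le\tau_n$ is at most

$$pP(T_1<\tau_n-L/m)+pP(T_1\le\tau_n)\sup_{\tau_n-L/m\le t\le\tau_n}pQ_n(t,c_n+y/m).$$

By (3.12) and (3.14) this tends to $e^{-\theta L}$, and $L$ is arbitrary. With Lemmas 3.3(iii) and 3.5, we conclude that with high probability every $y$-edge has $(T_i,T_j)\in N_\delta$.

*Step 5: Poisson approximation.* Let $F\subset(-\infty,y]$ be a finite union of intervals. Let $Y_{ij}$ indicate the event that $(T_i,T_j)\in N_\delta$ and $m(\hat\rho_{ij}-c_n)\in F$. By Step 2, $\sum_{i<j}EY_{ij}\to\int_F\lambda e^{\lambda v}dv$.

Apply Lemma 3.6, taking as the neighbors of a pair all pairs that meet it. Then $b_1=O(1/p)$, and by (3.14),

$$b_2\le p^3E\big[Y_{12}\,Q_n(T_1,c_n+y/m)\big]=o(p^2EY_{12})=o(1).$$

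Thus the means and void probabilities of the truncated process converge to those of the Poisson process. By Kallenberg's criterion for convergence to a simple point process, the truncated process converges. Step 4 transfers this to the full process. For $F=(-\infty,y]$, the quantity $b_2$ also bounds the probability that two counted edges meet. ■

### 3.5 A proposition on the hub phase

In the hub phase, define $c_n$ by $pQ_n(\tau_n,c_n)=1$, and define $y$-edges with this $c_n$. Call the endpoint of an edge with the smaller $T$-value its *center*, and the other endpoint its *leaf*. Order the indices so that $T_{i_1}<T_{i_2}<\cdots$, and give an edge the mark $b$ if its center is $i_b$.

**Proposition 3.2** *In the hub phase, $c_n=\ell_n+O(\epsilon_n)$. The marked points $m(\hat\rho_{ij}-c_n)$ converge in distribution, jointly with their unmarked counts, to the following process. Given $(\Gamma_b)$, the points with different marks form independent Poisson processes, and those with mark $b$ have mean $\Gamma_b^{-1/\kappa}e^{\lambda y}$ on $(-\infty,y]$.*

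*For each $y$ and $\delta>0$, with high probability the $y$-edges have distinct leaves, their centers have $T$-values within $\delta$ of $\tau$, and their leaves have $T$-values within $\delta$ of $t_2$.*

**Proof.** The hub phase is open, so $G_n(\tau(a_n,\beta_n),\ell_n)=\beta_n$ for large $n$. At $(\tau,\ell)$ we have $\partial_rG=-\lambda$ and $\partial_tG=\theta/\kappa$. Lemma 3.4 and (3.11) therefore give $c_n=\ell_n+O(\epsilon_n)$ and, locally uniformly in $(u,y)$,

$$pQ_n(\tau_n+u/m,\ c_n+y/m)\to e^{\lambda y-\theta u/\kappa}. \tag{3.15}$$

Since the $T_i$ are i.i.d., (3.12) gives the finite-dimensional convergence

$$\big(e^{\theta m(T_{i_b}-\tau_n)}\big)_{b\ge1}\xrightarrow{d}(\Gamma_b)_{b\ge1}. \tag{3.16}$$

*Step 1: only the lowest variables are centers.* By (3.16), all $T_i$ exceed $\tau_n-\epsilon_n$ with high probability. Lemmas 3.3(iii) and 3.5 then give the stated locations of the centers and leaves.

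By Lemma 3.3(ii), there are $\delta,\eta>0$ such that $\partial_tH_n(t,c_n+y/m)\ge\eta$ on $[\tau_n,\tau+\delta]$ for large $n$. By Lemma 3.4, (3.12) and (3.15), the expected number of $y$-edges whose center has $T$-value in $(\tau_n+L/m,\tau+\delta]$ is at most

$$p^2\int_{\tau_n+L/m}^{\tau+\delta}f_n(t)Q_n(t,c_n+y/m)\,dt\le Cm\int_{\tau_n+L/m}^\infty e^{-\eta m(t-\tau_n)}dt=\frac C\eta e^{-\eta L}, \tag{3.17}$$

where $C$ does not depend on $L>0$.

*Step 2: the stars are asymptotically independent.* Fix $L$, and call $i$ *low* if $T_i\le\tau_n+L/m$. Since $t_2>\tau$, Step 1 shows that with high probability no $y$-edge joins two low indices. The number of low indices is tight. The $W_i$ are independent of the $T_i$, so the inner products between the $W_i$ of distinct low indices tend to zero in probability.

Condition on the set of low indices and on their vectors $U_i$. By (3.16) and the Skorokhod representation, it suffices to consider configurations with a fixed number $N$ of low indices such that

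$$m(T_{i_b}-\tau_n)\to u_b,\qquad W_{i_b}'W_{i_c}\to0\qquad(b,c\le N,\ b\ne c).$$

The other $p-N$ vectors are i.i.d., with the law of $U_1$ given $T_1>\tau_n+L/m$. Let $U_j$ be one of them, and let $\mathcal E_b(y)$ be the event that $\{i_b,j\}$ is a $y$-edge. Since $t_2>\tau$, the concentration statement of Lemma 3.4 shows that the conditioning on $T_j$ changes the probability of this event by a factor $1+o(1)$. Hence

$$pP(\mathcal E_b(y))\to e^{\lambda y-\theta u_b/\kappa},$$

and $T_j\to t_2$ in probability given $\mathcal E_b(y)$.

The event $\mathcal E_b(y)$ is determined by $T_j$ and $W_j'W_{i_b}$. Given these two variables, the component of $W_j$ orthogonal to $W_{i_b}$ has a uniform direction in a space of dimension $m-2$. So for $c\ne b$, given $\mathcal E_b(y)$, we have $W_j'W_{i_c}\to0$ and $\hat\rho_{ji_c}\to\tau t_2$ in probability. But $\tau t_2>\ell$, because $\lambda>0$. Therefore

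$$P\big(\mathcal E_b(y)\cap\mathcal E_c(y)\big)=o(1/p).$$

Thus with high probability no index is a leaf of two low centers. Discard the indices for which two of these events occur. For finitely many disjoint intervals in $(-\infty,y]$, the numbers of remaining edges with each mark and in each interval are then multinomial, with $p-N$ trials and cell probabilities of order $1/p$. They converge to independent Poisson variables. Since $e^{-\theta u_b/\kappa}$ corresponds to $\Gamma_b^{-1/\kappa}$ under (3.16), the edges with low centers converge to the claimed process restricted to the marks with $\Gamma_b\le e^{\theta L}$.

*Step 3: letting $L\to\infty$.* Since $\kappa<1$ and $\Gamma_b/b\to1$, the series $\sum_b\Gamma_b^{-1/\kappa}$ converges almost surely. So the probability that the limit process has a point below $y$ with $\Gamma_b>e^{\theta L}$ tends to zero as $L\to\infty$. For finite $n$, Step 1 bounds the probability of a $y$-edge whose center is not low by $Ce^{-\eta L}+o(1)$. Letting $n\to\infty$ and then $L\to\infty$ completes the proof. ■

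### 3.6 Proofs of Theorems 2.2 and 2.3 and the corollaries

**Proof of Theorem 2.3.** In both propositions, $c_n$ is a measurable function of $a_n$. By (3.9), the propositions apply for almost every realization of the factor. Their limits do not depend on the realization, so the unconditional statements follow from the conditional ones by bounded convergence.

Outside the hub phase, the map $y\mapsto e^{\lambda y}$ carries the limit in Proposition 3.1 to a Poisson process of rate one. This gives (2.6). The $k$ smallest entries are $y$-edges with limiting probability as close to one as we wish when $y$ is large, so (i) follows.

In the hub phase, the same map gives, conditionally on $(\Gamma_b)$, independent homogeneous Poisson processes with rates $\Gamma_b^{-1/\kappa}$. Their superposition has rate $S$, which gives (2.6). The marks of its successive points are conditionally i.i.d., with probabilities $\Gamma_b^{-1/\kappa}/S$.

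By Proposition 3.2 and $t_2>\tau$, with high probability the leaves are distinct and no leaf is a center. So $\mathcal F_{nk}$ is a disjoint union of stars, and two edges belong to the same star exactly when their marks agree. The sequence $(\Gamma_b^{-1/\kappa}/S)_{b\ge1}$ has the $\mathrm{PD}(\kappa,0)$ distribution (Pitman and Yor [13]). The partition generated by ties among $k$ conditionally independent draws from this distribution has the probabilities (2.7) (Pitman [12, Chapters 3 and 4]). This proves (ii). ■

**Proof of Theorem 2.2.** By the two propositions, $L_{nk}=\ell(a_n,\beta_n)+O_p(\epsilon_n)$. By Lemma 3.3(iv),

$$\ell(a_n,\beta_n)-\ell(a,\beta_n)=\big(\sqrt2\,\sigma/a+o_p(1)\big)(a_n-a).$$

The normal limit now follows from (3.9), and $L_{nk}\to\ell$ in probability by continuity of $\ell$.

Given the factor and all the $U_i$, the length $\|V_i\|$ has density proportional to the integrand in (3.10) at $t=T_i$. It therefore concentrates at $h(T_i)$, uniformly in $T_i$. The pair producing $L_{nk}$ is determined by the $U_i$, and its ordered $T$-values converge in probability to $(t_1,t_2)$. Since $\hat\sigma_{ii}=\|V_i\|^2/A$, the sample variances converge as stated.

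In the symmetric phase $t_1=t_2$ and $\ell\ge r_c$. In the other two phases $t_1<t_2$ and $\ell<r_c$, by (2.3) and Lemma 3.3. ■

**Proofs of the corollaries.** In the asymmetric phase, solving $J(\ell)=2\beta$ in (2.3) gives the formula for $\ell$. We have $h_1^2+h_2^2=A$, $h_1h_2=1/|\ell|$ and $D=(1-\ell^2)/a^2$. The identity $\kappa=1$ then gives $t_1t_2-\ell=1/(a^2|\ell|)$, so $\lambda=1/(|\ell|(1-\ell^2))$ and $\sigma=A/(\sqrt2\lambda)$. The sample covariance of the pair tends to $\ell h_1h_2/A=-(1-\rho)$. This proves Corollary 2.1.

Corollary 2.2 follows from Theorem 2.1 and the case $k=2$ of Theorem 2.3.

For Corollary 2.3, note that $2\beta_0=J(0)$ by (2.2). Since $0>r_c$, the point $\beta_0$ is in the symmetric phase and $\ell(\rho,\beta_0)=0$. As $\ell$ is strictly decreasing in $\beta$, the first assertion follows from Theorem 2.2. At $\beta_0$ we have $\partial_\beta\ell=-2/\lambda$ and $\lambda\sigma=\sqrt2(A-x_0)$. In the critical window, Theorem 2.2 therefore gives $\sqrt n\,L_{n1}\xrightarrow{d}N(-2u/\lambda,\sigma^2)$, and

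$$P(L_{n1}>0)\to\Phi\Big(-\frac{2u}{\lambda\sigma}\Big)=\Phi\Big(-\frac{\sqrt2\,u}{A-x_0}\Big).\qquad ■$$
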